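\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition]{proposition}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Assumption,style=definition]{assumption}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\wTT}{w_{\mathrm{TT}}}
\newcommand{\gm}{\gamma_{\mathrm{marg}}}
\newcommand{\Rdet}{R^{\mathrm{det}}_n}
\newcommand{\Rrand}{R^{\mathrm{rand}}_n}
\DeclareMathOperator{\dist}{dist}

\title{Minimax Counterfactual Metrics: Selection Penalties,\\ Random Benchmarks, and Information Asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a hospital knows more about its patients than its regulator does, even a metric that subtracts an unbiased counterfactual can reward the wrong treatment decisions. \citet{wang2024} bounded the regret of their \emph{total treatment effect} metric by $2\gm$, where $\gm$ bounds the mean absolute hidden heterogeneity, and left the design of robust metrics open. We determine the minimax regret over \emph{all} reward functions when the provider's treatment rule is unconstrained. Under their assumption it is exactly $\gm$. Under any stronger moment bound their metric is strictly suboptimal. For a general convex class of heterogeneity distributions, we show that \emph{(i)} a concave penalty on the treatment rate is optimal among deterministic metrics as the number of patients grows, provided the class is uniformly integrable, and \emph{(ii)} a random shift of the counterfactual benchmark is optimal among randomized metrics for every number of patients. With heterogeneity bounded by $\sigma$, the earlier guarantee of $2\sigma$ becomes $2\sigma/3$ and $\sigma/2$, respectively. For survival outcomes we obtain both minimax values in closed form, with no assumption on the heterogeneity.
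\end{abstract}

\section{Introduction}

A provider that is scored on the outcomes of its patients can raise its score by choosing its patients. \citet{dranove2003} documented this response to cardiac surgery report cards, together with its cost to the sickest patients. The same problem faces any regulator that sees outcomes only for the cases that a better informed party decided to take on.

\citet{wang2024} formalized the problem as a game between a \emph{principal}, who publishes a metric, and an \emph{agent}, who allocates treatment to maximize it. They proposed to reward the total treatment effect (TT), which is the sum over treated patients of the outcome minus an estimate of the untreated outcome. This metric has zero regret when both parties see the same covariates. Their main result under \emph{information asymmetry} (Theorem~3 of the arXiv version) is that TT has regret at most $2\gm$ if the agent's private covariates move the mean untreated outcome by at most $\gm$ on average. They also gave examples in which the regret of TT approaches $\gm$.

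Both bounds concern a single metric. They do not tell a regulator how much of the loss is forced by the missing information and how much a better metric could recover. \citet{wang2024} suggested the minimax design of reward functions as future work. We solve that design problem, allowing the reward to be any function of the observed data, linear or not, and allowing the principal to choose it at random.

\textbf{Contributions.}
We first show that the minimax regret under the original assumption is exactly $\gm$ (Theorem~\ref{thm:sharp}). The upper bound is a short calculation, and the lower bound applies to every reward function. That lower bound relies on rare patients with extreme outcomes, and our main results show what happens once such tails are excluded. For deterministic metrics, the limiting minimax regret is the eigenvalue of a one-dimensional dynamic programming equation, and it is always strictly below the worst-case regret of TT (Theorem~\ref{thm:det}). The eigenfunction gives both the optimal metric and the least favorable distribution of treated outcomes. For randomized metrics, we give the minimax regret at every sample size and show that a single random number suffices to attain it (Theorem~\ref{thm:rand}). We then evaluate these quantities under moment bounds and for bounded outcomes (Theorems~\ref{thm:moments} and~\ref{thm:bounded}). Table~\ref{tab:summary} collects the results.

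\begin{table}[ht]
\centering
\small
\caption{Worst-case regret with unconstrained treatment rules. Here $D$ is the hidden heterogeneity and $M=\mu_0(X)$. The earlier bound is the one implied by Theorem~3 of \citet{wang2024}. Deterministic values are limits as $n\to\infty$ and are lower bounds for every $n$. The entry $\lambda(\C)$ requires uniform integrability.}
\label{tab:summary}
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{TT} & \multicolumn{2}{c}{Minimax over all rewards}\\
\cmidrule(r){2-3}\cmidrule(l){4-5}
Assumption & Earlier bound & Exact & Deterministic & Randomized\\
\midrule
$E|D|\le\gm$ & $2\gm$ & $\gm$ & $\gm$ & $\gm$\\
$E[D^2]\le\sigma^2$ & $2\sigma$ & $\sigma$ & in $[2\sigma/3,\ \sigma/\sqrt2]$ & $\sigma/2$\\
$|D|\le\sigma$ & $2\sigma$ & $\sigma$ & $2\sigma/3$ & $\sigma/2$\\
Outcomes in $[0,1]$ & $4E[M(1-M)]$ & $2E[M(1-M)]$ & $E[\Lambda(M)]$ & $E[M(1-M)]$\\
Convex class $\C$ & $2\gamma(\C)$ & $\gamma(\C)$ & $\lambda(\C)$ & $\rho(\C)$\\
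\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

The model, the TT metric and the question all come from \citet{wang2024}. We know of no later improvement of their bound. Our approach draws on three other literatures.

\textbf{Policy learning.}
Minimax regret treatment rules often randomize when welfare is only partially identified \citep{manski2007,stoye2012}, and our random benchmark hedges for the same reason. \citet{kallus2018} learn policies that are robust to confounding, and \citet{opocher2026} gives regret bounds, sharp up to constants, against an oracle that sees a latent trait. In these papers the planner assigns treatment. Our principal must induce the assignment from an agent whose information it cannot see.

\textbf{Robust contracts and delegation.}
\citet{carroll2015} evaluates contracts by their worst-case payoff, while \citet{guo2023} and \citet{bernasconi2024} use worst-case regret. Randomization is known to improve worst-case guarantees \citep{kambhampati2025} and to limit gaming \citep{ederer2018}. The idea of linking many decisions through their empirical distribution is due to \citet{jackson2007} and \citet{frankel2014}, among others. Our selection penalty is such a link, although it pushes the treatment rate toward the extremes where a quota would hold it fixed. These papers study hidden effort, hidden options or unknown preferences. Here the agent cares only about the metric, and the difficulty is that the metric cannot depend on untreated outcomes.

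\textbf{Ergodic optimization and moment inequalities.}
Equation~\eqref{eq:bellman} below has the form of an average-reward optimality equation \citep{puterman1994}, and we solve it by a fixed point argument familiar from ergodic optimization \citep{bousch2000}. For binary outcomes its solution is built from Sturmian sequences, whose order and extremal properties are well studied \citep{bullett1994,jenkinson2007}. The constant $\kappa_p$ in Theorem~\ref{thm:moments} is determined by the largest absolute central moment of a Bernoulli variable, studied by \citet{egozcue2012}. Our contribution is to show that these objects give the value of the metric design problem.

\section{Principal-Agent Model}\label{sec:model}

We use the model of \citet{wang2024} and add a worst-case criterion for comparing reward functions.

\textbf{Formal model.}
Each of $n$ i.i.d.\ patients has public covariates $X$, private covariates $U$, and integrable potential outcomes $Y(0),Y(1)$. Write $\mu_j(X)=E[Y(j)\mid X]$ and $\mu_j(X,U)=E[Y(j)\mid X,U]$. We fix an arbitrary law of $X$ and an arbitrary integrable function $\mu_0(x)$. An \emph{instance} $P$ is a joint law of $(X,U,Y(0),Y(1))$ consistent with both, where $U$ may take values in any measurable space.

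The agent knows $P$ and picks a measurable rule $\pi(x,u)\in[0,1]$ from a set $\Pi$. \emph{Unless stated otherwise, $\Pi$ contains all such rules.} An independent coin gives patient $i$ the treatment, $T_i=1$, with probability $\pi(X_i,U_i)$. The principal sees $X_i$ and $T_i$ for everyone, and sees $Y_i=Y_i(1)$ for the treated. A \emph{reward function} $w$ is a measurable function of these data and of an estimator $\hat\mu_0$. The estimator is independent of the patients and coins, has a fixed law, and satisfies $E[\hat\mu_0(x)]=\mu_0(x)$ and $E|\hat\mu_0(X)|<\infty$. A \emph{best response} maximizes $E[w]$, where the expectation also averages over $\hat\mu_0$. The choice of $w$ may use the law of $X$ and the function $\mu_0(x)$, so our lower bounds hold even if the principal knows both exactly.

\textbf{Welfare and regret.}
Define the \emph{apparent effect} and the \emph{hidden heterogeneity} by
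\[
A=\mu_1(X,U)-\mu_0(X),\qquad D=\mu_0(X,U)-\mu_0(X).
\]
Then $E[D\mid X]=0$, and the welfare of a rule is $V(\pi)=E[\pi\,(A-D)]$. Its regret is $R(\pi)=\sup_{\tilde\pi\in\Pi}V(\tilde\pi)-V(\pi)$.

Let $R_P(w)$ be the supremum of $R(\pi)$ over all best responses to $w$. A guarantee must therefore hold for every best response, as the guarantee of \citet{wang2024} does. Some convention of this kind is needed, since a constant reward would have zero regret if ties always favored the principal. For a family $\mathcal P$ of instances, the minimax regrets are
\[
\Rdet(\mathcal P)=\inf_{w}\,\sup_{P\in\mathcal P}R_P(w),\qquad
\Rrand(\mathcal P)=\inf_{\nu}\,\sup_{P\in\mathcal P}E_{w\sim\nu}[R_P(w)].
\]
Here $w$ ranges over reward functions that have finite expectations and a best response on each $P\in\mathcal P$. In the second quantity, $\nu$ is a lottery over such functions, and its draw is announced before the agent acts. The expectation is an outer one if necessary. Clearly $\Rrand\le\Rdet$.

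\begin{assumption}[Heterogeneity Class]\label{as:class}
The law of $D$ lies in a known set $\C$ of mean-zero laws that is closed under finite mixtures, with $\gamma(\C):=\sup_{F\in\C}E_F|D|\in(0,\infty)$.
\end{assumption}

We also write $\C$ for the family of all instances satisfying this assumption. The main examples are the classes $\C_p(\sigma)$ of mean-zero laws with $\|D\|_p\le\sigma$, for $1\le p\le\infty$. The assumption of \citet{wang2024} is $\C_1(\gm)$.

\section{Information Asymmetry and the Total Treatment Effect}\label{sec:tt}

We begin with the existing metric and the existing assumption.

\medskip\noindent\textbf{Reward Function 1 (TT):}\quad $\wTT=\sum_{i=1}^n T_i\,(Y_i-\hat\mu_0(X_i))$.

\medskip\noindent Its expectation is $nE[\pi A]$, so the agent acts on the apparent effect alone.

\begin{restatable}[Sharp Regret With Information Asymmetry]{theorem}{ThmSharp}\label{thm:sharp}
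\emph{(i)} For any feasible set $\Pi$, every best response to $\wTT$ has regret at most $E|D|$.
\emph{(ii)} Under Assumption~\ref{as:class}, $\sup_{P\in\C}R_P(\wTT)=\gamma(\C)$.
\emph{(iii)} For every $n$, $\Rdet(\C_1(\gm))=\Rrand(\C_1(\gm))=\gm$.
\end{restatable}

Thus the bound $2\gm$ can be halved, and under the original assumption no metric can improve it further. In the hard instances for part (iii), a fraction $\epsilon$ of patients has heterogeneity of size $\gm/\epsilon$. Such instances are impossible for bounded outcomes such as mortality. The next two sections find the optimal metrics when the principal knows more about the tails of $D$.

\section{Selection Penalties}\label{sec:det}

TT performs worst when $A$ is tiny and has the same sign as $D$. The agent then gains almost nothing by selecting patients, yet it selects exactly the wrong ones. This suggests charging the agent for being selective. Let $K=\sum_iT_i$ be the number of treated patients.

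\medskip\noindent\textbf{Reward Function 2 (Penalized TT):}\quad $w_\psi=\wTT-n\,\psi(K/n)$, for a concave $\psi:[0,1]\to\mathbb R$.

\medskip\noindent Under a concave penalty, splitting the population pays only if apparent effects differ substantially across it.

\paragraph{Choosing the penalty.}
For $F\in\C$ with quantile function $Q_F$, and for $\alpha,\beta\ge0$ with $\alpha+\beta\le1$, put
\[
H_F(\alpha,\beta)=\int_{1-\beta}^1Q_F(s)\,ds-\int_0^\alpha Q_F(s)\,ds,\qquad H=\sup_{F\in\C}H_F.
\]
This is the most welfare that $D$ can hide when a fraction $\alpha$ of patients is wrongly refused and a fraction $\beta$ is wrongly treated. For a function $\psi$ on $[0,1]$, write
\[
\Delta\psi(t;\alpha,\beta)=\psi(t+\alpha)+\psi(t-\beta)-2\psi(t).
\]
We seek a penalty under which the worst-case regret is the same at every treatment rate $t$:
\begin{equation}\label{eq:bellman}
\max_{0\le\alpha\le1-t,\ 0\le\beta\le t}\big\{\Delta\psi(t;\alpha,\beta)+H(\alpha,\beta)\big\}=\lambda
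\qquad\text{for all }t\in[0,1].
\end{equation}
Let $\omega(r)$ be the supremum of $E[|D|\Ind_I]$ over all $D$ with law in $\C$ and all events $I$ of probability at most $r$. The class is \emph{uniformly integrable} if $\omega(r)\to0$ as $r\to0$. For $\C_p(\sigma)$, H\"older's inequality gives $\omega(r)\le\sigma r^{1-1/p}$, so this holds whenever $p>1$.

\begin{restatable}[Deterministic Minimax Regret]{theorem}{ThmDet}\label{thm:det}
Suppose $\C$ satisfies Assumption~\ref{as:class} and is uniformly integrable. There is a unique number $\lambda=\lambda(\C)$ for which \eqref{eq:bellman} has a continuous concave solution. For one such solution $\psi$ and every $n$,
\[
\lambda(\C)\ \le\ \Rdet(\C)\ \le\ \sup_{P\in\C}R_P(w_\psi)\ \le\ \lambda(\C)+4\,\omega\!\left(\frac1{2\sqrt n}\right).
\]
Moreover, $\lambda(\C)<\gamma(\C)$.
\end{restatable}

The lower bound covers rewards that depend in any way on the covariates and treated outcomes of all $n$ patients. For large $n$, the theorem says that the principal needs only two numbers, the TT score and the number treated, and that the TT score $\wTT$ itself is never minimax.

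The bounds match because $\psi$ plays two roles. For the principal it is the penalty. For the adversary, $\psi'(S)$ with $S$ uniform on $[0,1]$ is a law of apparent effects under which every treatment rate risks regret $\lambda$.

\section{Random Benchmarks}\label{sec:rand}

The lower bound of Theorem~\ref{thm:det} places the heterogeneity after seeing whom the agent will treat. A principal who randomizes can prevent this.

\medskip\noindent\textbf{Reward Function 3 (Random Benchmark):}\quad $w_Z=\sum_{i=1}^nT_i\,(Y_i-\hat\mu_0(X_i)-Z)$.

\medskip\noindent Here $Z$ is one real random variable, drawn independently and announced in advance. The agent treats when $A>Z$ and does not treat when $A<Z$. Define
\[
\rho(\C)=\tfrac12\sup E\big|D-E[D\mid S]\big|,
\]
where the supremum is over all pairs $(D,S)$ of real random variables with the law of $D$ in $\C$.

\begin{restatable}[Randomized Minimax Regret]{theorem}{ThmRand}\label{thm:rand}
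Under Assumption~\ref{as:class}, $\Rrand(\C)=\rho(\C)$ for every $n$. This value is attained by $w_Z$ for a law of $Z$ that depends only on $\C$.
\end{restatable}

One can read $S$ as an additional feature. The minimax regret is then half of the largest mean absolute heterogeneity that can remain after conditioning on such a feature. Conditioning can increase this quantity, which echoes the regret amplification that \citet{wang2024} observed empirically. Taking $S$ constant and using Theorem~\ref{thm:det}, we find that every uniformly integrable class satisfies
\[
\tfrac12\gamma(\C)\le\rho(\C)\le\lambda(\C)<\gamma(\C).
\]

\section{Comparisons of Quality Metrics}\label{sec:examples}

We now compute the minimax values and give explicit metrics in two settings.

\textbf{Moment bounds.}
Let $1/p+1/q=1$, let $B_t$ be Bernoulli with mean $t$, and put $\kappa_p=\sup_{0<t<1}\|B_t-t\|_q$. Thus $\kappa_1=1$, and $\kappa_p=\max_t\{t(1-t)^q+(1-t)t^q\}^{1/q}$ for $p>1$. On every $\C_p(\sigma)$, the worst-case regret of TT is $\sigma$.

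\begin{restatable}[Regret Under Moment Bounds]{theorem}{ThmMoments}\label{thm:moments}
\emph{(i)} For $1\le p\le\infty$, $\Rrand(\C_p(\sigma))=\kappa_p\sigma$, and $\kappa_p=1/2$ if and only if $p\ge3/2$. For $p\ge2$, taking $Z$ uniform on $[-\sigma,\sigma]$ is optimal.

\emph{(ii)} $\lambda(\C_\infty(\sigma))=2\sigma/3$, and \eqref{eq:bellman} is solved by $\psi(t)=\frac\sigma3\min\{t,1-t\}$.

\emph{(iii)} For $p\ge2$ and $n\ge2$, $2\sigma/3\le\Rdet(\C_p(\sigma))\le\sigma/\sqrt2$. The upper bound is guaranteed by the reward $\wTT-\frac{\sigma}{\sqrt2}\cdot\frac{K(n-K)}{n-1}$.
\end{restatable}

By part (iii), two patients already suffice for a deterministic metric to beat TT.

\textbf{Bounded outcomes.}
A regulator may have no credible value for $\sigma$. For survival outcomes it does not need one. Suppose $M=\mu_0(X)\in[0,1]$, and let $\mathcal B$ be the family of all instances with $Y(0),Y(1)\in[0,1]$.

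\medskip\noindent\textbf{Reward Function 4 (Reflected Benchmark):}
\[
w_{\mathrm{RB}}=\sum_{i=1}^nT_i\,(Y_i-2\hat\mu_0(X_i)+Z),\qquad Z\text{ uniform on }[0,1]\text{ and announced in advance}.
\]
To state the deterministic value, define
\[
\Lambda(m)=\sum_{j=1}^\infty2^{-j}\min\{m,\ 1-m,\ \dist(jm,\mathbb Z)\},\qquad m\in[0,1].
\]

\begin{restatable}[Regret With Bounded Outcomes]{theorem}{ThmBounded}\label{thm:bounded}
For every law of $X$ and every $n$:

\emph{(i)} $\sup_{P\in\mathcal B}R_P(\wTT)=2E[M(1-M)]$.

\emph{(ii)} $E[\Lambda(M)]\le\Rdet(\mathcal B)\le E[\Lambda(M)]+4n^{-1/3}$.

\emph{(iii)} $\Rrand(\mathcal B)=E[M(1-M)]$, and $w_{\mathrm{RB}}$ attains this value.

\noindent All three statements remain true if outcomes are restricted to $\{0,1\}$.
\end{restatable}

The reflected benchmark has no tuning parameter, uses the same inputs as TT, and has exactly half of its worst-case regret. The metric behind part (ii) applies a selection penalty within strata of $M$, and its construction uses $\mu_0$ and the law of $X$. If untreated survival is $1/2$, the three values are $1/2$, $1/3$ and $1/4$. If it is $1/3$, they are $4/9$, $2/7$ and $2/9$.

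\textbf{The cost of robustness.}
The new metrics can incur regret when there is no hidden heterogeneity, and their guarantees use the agent's freedom to choose its treatment rate. Neither feature can be removed in general.

\begin{restatable}[When TT Cannot Be Improved]{proposition}{PropLimits}\label{prop:limits}
\emph{(i)} A reward function, randomized or not, that has zero regret on all instances with $D=0$ has worst-case regret at least $\gamma(\C)$ on $\C$.
\emph{(ii)} If $\Pi=\{\pi:E[\pi\mid X]\le1/2\}$, both minimax regrets on $\C_p(\sigma)$ equal $\sigma$, for all $p$ and $n$.
\end{restatable}

\section{Conclusions}

We have separated the regret that information asymmetry forces on a regulator from the regret caused by its choice of metric. With only a bound on mean absolute heterogeneity, TT is minimax. With lighter tails, a selection penalty does strictly better, and a random benchmark can remove up to half of the worst-case loss. These are worst-case statements for a risk-neutral agent, and the randomized guarantees hold on average over the draw. The exact deterministic value at a fixed $n$, a closed form for $\lambda(\C_2(\sigma))$, and optimal metrics under general capacity constraints remain open.

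\begin{thebibliography}{99}
\small
\bibitem[Bernasconi et~al.(2024)]{bernasconi2024} M.~Bernasconi, M.~Castiglioni, and A.~Marchesi. Regret-minimizing contracts: Agency under uncertainty. arXiv:2402.13156, 2024.
\bibitem[Bousch(2000)]{bousch2000} T.~Bousch. Le poisson n'a pas d'ar\^etes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 36(4), 2000.
\bibitem[Bullett and Sentenac(1994)]{bullett1994} S.~Bullett and P.~Sentenac. Ordered orbits of the shift, square roots, and the devil's staircase. \emph{Math. Proc. Cambridge Philos. Soc.}, 115(3), 1994.
\bibitem[Carroll(2015)]{carroll2015} G.~Carroll. Robustness and linear contracts. \emph{American Economic Review}, 105(2), 2015.
\bibitem[Dranove et~al.(2003)]{dranove2003} D.~Dranove, D.~Kessler, M.~McClellan, and M.~Satterthwaite. Is more information better? The effects of ``report cards'' on health care providers. \emph{Journal of Political Economy}, 111(3), 2003.
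\bibitem[Ederer et~al.(2018)]{ederer2018} F.~Ederer, R.~Holden, and M.~Meyer. Gaming and strategic opacity in incentive provision. \emph{RAND Journal of Economics}, 49(4), 2018.
\bibitem[Egozcue et~al.(2012)]{egozcue2012} M.~Egozcue, L.~Fuentes Garc\'ia, W.-K.~Wong, and R.~Zitikis. The smallest upper bound for the $p$th absolute central moment of a class of random variables. \emph{Mathematical Scientist}, 37(2), 2012.
\bibitem[Fan(1953)]{fan1953} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39(1), 1953.
\bibitem[Frankel(2014)]{frankel2014} A.~Frankel. Aligned delegation. \emph{American Economic Review}, 104(1), 2014.
\bibitem[Guo and Shmaya(2023)]{guo2023} Y.~Guo and E.~Shmaya. Regret-minimizing project choice. \emph{Econometrica}, 91(5), 2023.
\bibitem[Jackson and Sonnenschein(2007)]{jackson2007} M.~O. Jackson and H.~F. Sonnenschein. Overcoming incentive constraints by linking decisions. \emph{Econometrica}, 75(1), 2007.
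\bibitem[Jenkinson(2007)]{jenkinson2007} O.~Jenkinson. Optimization and majorization of invariant measures. \emph{Electron. Res. Announc. Amer. Math. Soc.}, 13, 2007.
\bibitem[Kallus and Zhou(2018)]{kallus2018} N.~Kallus and A.~Zhou. Confounding-robust policy improvement. In \emph{NeurIPS}, 2018.
\bibitem[Kambhampati et~al.(2025)]{kambhampati2025} A.~Kambhampati, B.~Peng, Z.~G. Tang, J.~Toikka, and R.~Vohra. Randomization and the robustness of linear contracts. PIER Working Paper 25-004, 2025.
\bibitem[Manski(2007)]{manski2007} C.~F. Manski. Minimax-regret treatment choice with missing outcome data. \emph{Journal of Econometrics}, 139(1), 2007.
\bibitem[Opocher(2026)]{opocher2026} G.~Opocher. Better measurement or larger samples? Data collection for policy learning with unobserved heterogeneity. arXiv:2604.07181, 2026.
\bibitem[Puterman(1994)]{puterman1994} M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
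\bibitem[Stoye(2012)]{stoye2012} J.~Stoye. Minimax regret treatment choice with covariates or with limited validity of experiments. \emph{Journal of Econometrics}, 166(1), 2012.
\bibitem[Wang et~al.(2024)]{wang2024} S.~Wang, S.~Bates, P.~M. Aronow, and M.~I. Jordan. On counterfactual metrics for social welfare: Incentives, ranking, and information asymmetry. In \emph{AISTATS}, PMLR 238:1522--1530, 2024. Preprint: Operationalizing counterfactual metrics, arXiv:2305.14595.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Proofs from Section~\ref{sec:tt} on the Total Treatment Effect}

\subsection{Notation and two lemmas}

Write $z_+=\max\{z,0\}$. With unconstrained rules the optimal welfare is $E[(A-D)_+]$, so
\begin{equation}\label{eq:regret}
R(\pi)=E\big[(1-\pi)(A-D)_++\pi\,(D-A)_+\big].
\end{equation}
We often use that $E[W_+]=\frac12E|W|$ when $E[W]=0$. Every reward that we construct has a best response. Indeed, the rules form a weak-$*$ compact subset of $L^\infty$, and each expected reward is a continuous function of finitely many integrals $E[\pi W]$ with $W$ integrable.

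\begin{lemma}[Equivalent Rules]\label{lem:equiv}
The expected reward depends on the instance only through the law of $(X,U,Y(1))$. Suppose further that $S$ is a function of $U$ and that the law of $Y(1)$ given $(X,U)$ depends only on $(X,S)$. Then the expected reward depends on $\pi$ only through $\bar\pi=E[\pi\mid X,S]$.
\end{lemma}

\begin{proof}
The principal's data are $n$ i.i.d.\ copies of $(X,T,TY(1))$. For bounded measurable $f$,
\[
E[f(X,T,TY(1))]=E\big[\pi\,E[f(X,1,Y(1))\mid X,U]+(1-\pi)f(X,0,0)\big].
\]
This does not involve $Y(0)$. Under the further hypothesis the inner expectation is a function of $(X,S)$, so $\pi$ can be replaced by $\bar\pi$.
\end{proof}

\begin{lemma}[Lower Bound for All Rewards]\label{lem:signal}
For any pair $(D,S)$ of real random variables with the law of $D$ in $\C$, we have $\Rrand(\C)\ge\frac12E|D-E[D\mid S]|$.
\end{lemma}

\begin{proof}
Take $U=(D,S)$ independent of $X$, and set
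\[
Y(0)=\mu_0(X)+D,\qquad Y(1)=\mu_0(X)+E[D\mid S].
\]
This instance lies in $\C$ and has $A=E[D\mid S]$. Let $\pi$ be a best response to any $w$. By Lemma~\ref{lem:equiv}, $\bar\pi=E[\pi\mid X,S]$ is also a best response. Since $E[A-D\mid X,S]=0$, its welfare is zero. Hence $R_P(w)\ge E[(A-D)_+]=\frac12E|A-D|$. The instance does not depend on $w$, so the bound survives averaging over any lottery.
\end{proof}

\subsection{Regret proof}

\ThmSharp*

\begin{proof}
(i) If $\pi$ is a best response and $\tilde\pi\in\Pi$, then $E[(\tilde\pi-\pi)A]\le0$. Since $|\tilde\pi-\pi|\le1$,
\[
V(\tilde\pi)-V(\pi)=E[(\tilde\pi-\pi)A]-E[(\tilde\pi-\pi)D]\le E|D|.
\]

(ii) We extend the two-point example of \citet{wang2024}. Take $U=D\sim F\in\C$ independent of $X$, and for $0<\epsilon<1$ set
\begin{equation}\label{eq:ttbad}
Y(0)=\mu_0(X)+U,\qquad Y(1)=\mu_0(X)+\epsilon U.
\end{equation}
The agent treats where $U>0$ and does not treat where $U<0$. As $A-D=-(1-\epsilon)U$, its regret is $(1-\epsilon)E_F|D|$ by \eqref{eq:regret}. Let $\epsilon\to0$ and take the supremum over $F$.

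(iii) The upper bound is part (i). For the lower bound, let $S$ be a fair sign, let $B$ be an independent Bernoulli variable with mean $\epsilon$, and put $D=\gm SB/\epsilon$. Then $E[D]=0$, $E|D|=\gm$ and $E[D\mid S]=\gm S$. Lemma~\ref{lem:signal} gives
\[
\Rrand(\C_1(\gm))\ge\tfrac12\gm\,E|B/\epsilon-1|=(1-\epsilon)\gm.
\]
Now let $\epsilon\to0$.
\end{proof}

\section{Proofs from Section~\ref{sec:det} on Selection Penalties}

We first solve \eqref{eq:bellman}. We then show that its left side bounds the regret from above and from below.

\subsection{Existence of the penalty}

\begin{lemma}[Concave Solution]\label{lem:exist}
If $\C$ satisfies Assumption~\ref{as:class} and is uniformly integrable, then $\omega$ is concave, and \eqref{eq:bellman} holds for some $\lambda$ and some concave $\psi$ with $\psi(0)=0$ and $|\psi(t)-\psi(t')|\le2\omega(|t-t'|)$.
\end{lemma}

\begin{proof}
If $D\sim F$ and $f$ is a $[0,1]$-valued random variable with mean $r$, the elementary rearrangement inequality gives
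\begin{equation}\label{eq:rearr}
\int_0^rQ_F\le E[fD]\le\int_{1-r}^1Q_F.
\end{equation}
So $H(\alpha,\beta)$ is the supremum of $E[(f_--f_+)D]$ over all joint laws of $(D,f_+,f_-)$ with the law of $D$ in $\C$, $f_\pm\in[0,1]$, $E[f_+]=\alpha$ and $E[f_-]=\beta$. Mixing two such joint laws shows that $H$ is concave, because $\C$ is closed under mixtures. The same argument shows that $\omega$ is concave. From the definition of $H_F$,
\begin{equation}\label{eq:Hmod}
|H(\alpha,\beta)-H(\alpha',\beta')|\le\omega(|\alpha-\alpha'|)+\omega(|\beta-\beta'|).
\end{equation}

Let $\Psi$ be the set of concave functions on $[0,1]$ that vanish at $0$ and have modulus of continuity $2\omega$. It is nonempty and convex, and it is compact in $C[0,1]$ by the Arzel\`a--Ascoli theorem. For $\psi\in\Psi$ define
\[
(\mathcal T\psi)(t)=\tfrac12\max_{0\le u\le t\le v\le1}\{\psi(u)+\psi(v)+H(v-t,\,t-u)\}.
\]
The maximand is jointly concave in $(t,u,v)$ on a convex set, so $\mathcal T\psi$ is concave.

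To bound its modulus, let $(u,v)$ be optimal at $t$ and let $r=|t-t'|$. At $t'$ use $u'=\min\{u,t'\}$ and $v'=\max\{v,t'\}$. At most one of $u,v$ moves, and it moves by at most $r$, so the $\psi$ terms change by at most $2\omega(r)$. The arguments of $H$ become $(v-t')_+$ and $(t'-u)_+$. Each moves by at most $r$, so $H$ changes by at most $2\omega(r)$ by \eqref{eq:Hmod}. Thus $\mathcal T\psi(t)-\mathcal T\psi(t')\le2\omega(r)$.

It follows that $\psi\mapsto\mathcal T\psi-\mathcal T\psi(0)$ maps $\Psi$ into itself. This map is continuous because $\mathcal T$ is nonexpansive in the supremum norm. Schauder's theorem gives a fixed point $\psi$, which satisfies \eqref{eq:bellman} with $\lambda=2\,\mathcal T\psi(0)$.
\end{proof}

\subsection{Upper and lower bounds at a given treatment rate}

\begin{lemma}[Penalized Best Response]\label{lem:upper}
Let $A$ and $D$ be integrable functions of $(X,U)$, where $D$ has mean zero and law $F$. Let $\varphi:[0,1]\to\mathbb R$. Suppose $\pi$ maximizes $E[\pi A]-\varphi(E[\pi])$ over all rules, and put $t=E[\pi]$. Then for every rule $\tilde\pi$ there are $\alpha\in[0,1-t]$ and $\beta\in[0,t]$ with
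\[
E[(\tilde\pi-\pi)(A-D)]\le\Delta\varphi(t;\alpha,\beta)+H_F(\alpha,\beta).
\]
\end{lemma}

\begin{proof}
Let $f_+=(\tilde\pi-\pi)_+$ and $f_-=(\pi-\tilde\pi)_+$, with means $\alpha$ and $\beta$. Both $\pi+f_+$ and $\pi-f_-$ are rules, and the agent prefers $\pi$ to each. Therefore
\[
E[f_+A]\le\varphi(t+\alpha)-\varphi(t),\qquad -E[f_-A]\le\varphi(t-\beta)-\varphi(t).
\]
By \eqref{eq:rearr}, $E[(f_--f_+)D]\le H_F(\alpha,\beta)$. Add the three inequalities.
\end{proof}

\begin{lemma}[Unfavorable Instance]\label{lem:lower}
Let $U=(S,\xi,\eta,\zeta)$ consist of four independent uniform variables on $(0,1)$, independent of $X$. Let $a(x,s)$ be measurable and nonincreasing in $s$, with $E|a(X,S)|<\infty$, and put $\psi_x(t)=\int_0^ta(x,s)\,ds$. Suppose the law of $Y(1)$ given $(X,U)$ depends only on $(X,S)$ and has mean $\mu_0(X)+a(X,S)$.

For every reward $w$ that has a best response under this law, there is a measurable $t(x)\in[0,1]$ with the following property. Let $\alpha(x)\in[0,1-t(x)]$, $\beta(x)\in[0,t(x)]$ and mean-zero laws $F_x$ be measurable in $x$, with $\sup_xE_{F_x}|D|<\infty$. Then $Y(0)=\mu_0(X)+D$ can be chosen, with $D$ a function of $(X,U)$ that has law $F_x$ given $X=x$, so that
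\[
R_P(w)\ge E\big[\Delta\psi_X\big(t(X);\alpha(X),\beta(X)\big)+H_{F_X}\big(\alpha(X),\beta(X)\big)\big].
\]
\end{lemma}

\begin{proof}
Let $\bar\pi$ be the conditional mean of a best response given $(X,S)$. By Lemma~\ref{lem:equiv}, $\pi=\Ind\{\xi\le\bar\pi(X,S)\}$ is also a best response, however $Y(0)$ is later chosen. Put $t(x)=E[\pi\mid X=x]$. We work conditionally on $X=x$ and drop $x$ from the notation. Each step below is measurable in $x$.

The event $\{\pi=0,\ S\le t+\alpha\}$ has probability at least $(t+\alpha)-t=\alpha$. The event $\{\pi=1,\ S>t-\beta\}$ has probability at least $t-(t-\beta)=\beta$. Both are independent of $\eta$. Intersecting each with an event of the form $\{\eta\le c\}$ gives disjoint subevents $I_+$ and $I_-$ of probabilities exactly $\alpha$ and $\beta$. Since $S$ is uniform and $a$ is nonincreasing,
\[
E[A\Ind_{I_+}]\ge\int_t^{t+\alpha}a(s)\,ds,\qquad E[A\Ind_{I_-}]\le\int_{t-\beta}^ta(s)\,ds.
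\]
Hence $E[A(\Ind_{I_+}-\Ind_{I_-})]\ge\Delta\psi(t;\alpha,\beta)$.

Define $W=\alpha\zeta$ on $I_+$, $W=1-\beta\zeta$ on $I_-$, and $W=\alpha+(1-\alpha-\beta)\zeta$ elsewhere. Then $W$ is uniform, so $D=Q_F(W)$ has law $F$. By construction, $E[D(\Ind_{I_-}-\Ind_{I_+})]=H_F(\alpha,\beta)$. The rule $\tilde\pi=\pi+\Ind_{I_+}-\Ind_{I_-}$ therefore improves on the conditional welfare of $\pi$ by at least $\Delta\psi(t;\alpha,\beta)+H_F(\alpha,\beta)$. Average over $X$.
\end{proof}

\subsection{Regret proof}

\ThmDet*

\begin{proof}
Take $(\psi,\lambda)$ from Lemma~\ref{lem:exist}.

\emph{Uniqueness.} Let $(\tilde\psi,\tilde\lambda)$ be another continuous solution. At a maximizer $t$ of $\psi-\tilde\psi$ we have $\Delta\psi\le\Delta\tilde\psi$ for all feasible $\alpha,\beta$. Thus $\lambda\le\tilde\lambda$, and symmetry gives equality.

\emph{Upper bound.} Under a rule with $E[\pi]=t$, the count $K$ is $\mathrm{Bin}(n,t)$. Hence $E[w_\psi]/n=E[\pi A]-\psi_n(t)$, where $\psi_n(t)=E[\psi(K/n)]$. We have $E|K/n-t|\le1/(2\sqrt n)$, so Jensen's inequality for $\psi$ and for $\omega$ gives
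\[
0\le\psi(t)-\psi_n(t)\le2\,\omega\big(1/(2\sqrt n)\big).
\]
Therefore $\Delta\psi_n\le\Delta\psi+4\omega(1/(2\sqrt n))$. Apply Lemma~\ref{lem:upper} with $\varphi=\psi_n$, and then \eqref{eq:bellman}.

\emph{Lower bound.} Fix $w$ and $\epsilon>0$. Let $\psi'$ be the right derivative of $\psi$ on $(0,1)$. It is nonincreasing and integrable, and $\psi(t)=\int_0^t\psi'$. Take $U$ as in Lemma~\ref{lem:lower} and $Y(1)=\mu_0(X)+\psi'(S)$. A best response exists, because setting $D=Q_F(\zeta)$ for any $F\in\C$ completes this law to an instance in $\C$. Let $t(x)$ be given by the lemma.

By \eqref{eq:bellman}, for each $t_0\in[0,1]$ there are $F\in\C$ and $b,c\in[0,1]$ such that
\[
\Delta\psi\big(t;\,b(1-t),\,ct\big)+H_F\big(b(1-t),\,ct\big)>\lambda-\epsilon
\]
at $t=t_0$. By continuity the inequality holds on a neighborhood of $t_0$. By compactness, $[0,1]$ has a finite Borel partition with one valid triple $(F,b,c)$ for each cell. Use the triple of the cell containing $t(x)$ to define $F_x$, $\alpha(x)=b(1-t(x))$ and $\beta(x)=c\,t(x)$.

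Lemma~\ref{lem:lower} now gives an instance with $R_P(w)\ge\lambda-\epsilon$. In this instance $E[D\mid X]=0$, and the law of $D$ is a finite mixture of members of $\C$. So the instance lies in $\C$.

\emph{Strict improvement.} Each of the two terms of $H_F$ is at most $\frac12E_F|D|$. Thus $H\le\gamma(\C)$ and $H(\alpha,0)\le\gamma(\C)/2$. Let $t$ be the smallest maximizer of $\psi$, and let $(\alpha,\beta)$ attain the maximum in \eqref{eq:bellman} there. If $\beta>0$, then $\Delta\psi<0$ and so $\lambda<\gamma(\C)$. If $\beta=0$, then $\Delta\psi\le0$ and so $\lambda\le\gamma(\C)/2$.
\end{proof}

\section{Proofs from Section~\ref{sec:rand} on Random Benchmarks}

We use the following case of the minimax theorem of \citet{fan1953}. Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\mathcal M$ be a nonempty convex set. If $L:\mathcal K\times\mathcal M\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_{\mathcal K}\sup_{\mathcal M}L=\sup_{\mathcal M}\min_{\mathcal K}L$.

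\ThmRand*

\begin{proof}
Write $\rho=\rho(\C)$, which is at most $\gamma(\C)<\infty$. The lower bound is Lemma~\ref{lem:signal}. For the upper bound, we first find a good treatment probability as a function of the apparent effect. We then make it monotone, so that a random benchmark implements it.

\emph{Step 1: a treatment probability.} Let $\mathcal K=[0,1]^{\mathbb R}$ with the product topology. For $\phi\in\mathcal K$ put
\[
\ell_\phi(a,d)=(1-\phi(a))(a-d)_++\phi(a)(d-a)_+=(a-d)_+-\phi(a)(a-d).
\]
Let $\mathcal M$ be the convex set of laws of pairs $(A,D)$ in which $A$ takes finitely many values and the law of $D$ lies in $\C$. The payoff $E[\ell_\phi(A,D)]$ is affine in each argument. It is continuous in $\phi$ because it involves only finitely many coordinates. For each law in $\mathcal M$,
\[
\min_\phi E[\ell_\phi(A,D)]=E[(A-D)_+]-E\big[(A-E[D\mid A])_+\big]\le E\big[(E[D\mid A]-D)_+\big]\le\rho.
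\]
By the minimax theorem, a single $\phi$ satisfies $E[\ell_\phi(A,D)]\le\rho$ throughout $\mathcal M$.

\emph{Step 2: a pointwise bound.} Put $h(d)=\sup_a\ell_\phi(a,d)$. Choose a countable set $\{a_1,a_2,\dots\}$ that yields this supremum at every rational $d$. Each $\ell_\phi(a,\cdot)$ is $1$-Lipschitz, so the same set yields it at every real $d$. Let $D\sim F\in\C$, and let $A$ maximize $\ell_\phi(\cdot,D)$ over $\{a_1,\dots,a_k\}$. Step 1 gives $E[\max_{j\le k}\ell_\phi(a_j,D)]\le\rho$. By monotone convergence,
\[
E_F[h(D)]\le\rho\qquad\text{for all }F\in\C.
\]
In particular $h$ is finite somewhere, and the Lipschitz property makes it finite everywhere.

\emph{Step 3: monotonicity.} The function $\Phi(a)=\inf_{b>a}\phi(b)$ is nondecreasing and right-continuous. For $d<a$,
\[
(1-\Phi(a))(a-d)\le\sup_{b>a}\,(1-\phi(b))(b-d)\le h(d).
\]
For $a<b<d$ we have $\Phi(a)(d-b)\le\phi(b)(d-b)\le h(d)$, and letting $b\downarrow a$ gives $\Phi(a)(d-a)\le h(d)$. Taking $d=0$ and $a\to\pm\infty$ in these two bounds shows that $\Phi$ is the distribution function of a real random variable $Z$. Passing to left limits in the first bound, we obtain for all $a,d$
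\begin{equation}\label{eq:loss}
L_Z(a,d):=P(Z\ge a)(a-d)_++P(Z\le a)(d-a)_+\le h(d).
\end{equation}

\emph{Step 4: regret.} Given $Z=z$, every best response satisfies $1-\pi\le\Ind\{z\ge A\}$ and $\pi\le\Ind\{z\le A\}$ almost surely. By \eqref{eq:regret} and Fubini's theorem, the expected regret is at most $E[L_Z(A,D)]\le E[h(D)]\le\rho$.
\end{proof}

\section{Proofs from Section~\ref{sec:examples} on Metric Comparisons}

\subsection{An explicit penalty for bounded outcomes}

For $m\in[0,1]$, let $\theta(t)=t-m\bmod1$ on $[0,1)$, and define
\[
g_m(t)=\sum_{k=0}^\infty2^{-k-1}\Ind\{\theta^k(t)<m\},\qquad G_m(t)=\int_0^tg_m,\qquad\psi_m(t)=G_m(t)-mt.
\]
The binary digits of $g_m(t)$ form the Sturmian coding of the orbit of $t$ under the rotation $\theta$. Let $F_m$ be the law of $B_m-m$.

\begin{lemma}[Sturmian Penalty]\label{lem:sturm}
The function $g_m$ is nonincreasing with values in $[0,1]$. For every mean-zero law $F$ on $[-m,1-m]$ and all $t\in[0,1]$, $\alpha\in[0,1-t]$ and $\beta\in[0,t]$,
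\[
\Delta\psi_m(t;\alpha,\beta)+H_F(\alpha,\beta)\le\Lambda(m).
\]
For every $t$, equality holds when $F=F_m$, $\alpha=\min\{1-m,1-t\}$ and $\beta=\min\{m,t\}$.
\end{lemma}

\begin{proof}
If $m\in\{0,1\}$, then $g_m\equiv m$ and both sides vanish. So let $0<m<1$.

\emph{Monotonicity.} The map $\theta$ is increasing on each of $[0,m)$ and $[m,1)$. If $s<t$, their orbits keep this order as long as their digits agree. At the first disagreement, if there is one, $\theta^k(s)<m\le\theta^k(t)$. There $s$ has digit $1$ and $t$ has digit $0$, so $g_m(s)\ge g_m(t)$.

\emph{The maximizer.} The function $Q_F+m$ takes values in $[0,1]$ and has integral $m$. Hence
\[
H_F(\alpha,\beta)\le\min\{\beta,m\}-(\alpha+m-1)_++m(\alpha-\beta),
\]
with equality for $F_m$. Since $\Delta\psi_m=\Delta G_m-m(\alpha-\beta)$, the quantity to be bounded is at most
\[
\big[G_m(t+\alpha)-G_m(t)-(\alpha+m-1)_+\big]+\big[G_m(t-\beta)-G_m(t)+\min\{\beta,m\}\big].
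\]
Because $0\le g_m\le1$, the first bracket is nondecreasing up to $\alpha=1-m$ and nonincreasing afterward. The second is nondecreasing up to $\beta=m$ and nonincreasing afterward. The stated $\alpha$ and $\beta$ are thus maximizers, and the maximum is
\[
r(t)=\begin{cases}
G_m(t+1-m)-2G_m(t)+t,& t\le m,\\
G_m(1)+G_m(t-m)-2G_m(t)+m,& t\ge m.
\end{cases}
\]
This function is Lipschitz. Almost everywhere,
\[
r'(t)=g_m(\theta(t))-2g_m(t)+\Ind\{t<m\}=0,
\]
by the definition of $g_m$. Therefore $r(t)=r(0)=G_m(1-m)$ for all $t$.

\emph{The value.} Let $I=[0,1-m)$. Then $\theta^k(t)<m$ if and only if $\theta^{k+1}(t)\notin I$. So
\[
G_m(1-m)=\sum_{j=1}^\infty2^{-j}\,\mathrm{Leb}\{t\in I:\theta^j(t)\notin I\}.
\]
On a circle of length one, a rotation through distance $\delta\le1/2$ moves a set of measure $\min\{\delta,m,1-m\}$ out of an arc of length $1-m$. For $\theta^j$ we have $\delta=\dist(jm,\mathbb Z)$, so the sum is $\Lambda(m)$.
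\end{proof}

\subsection{Regret proofs}

\ThmMoments*

\begin{proof}
(i) By Theorem~\ref{thm:rand} it suffices to compute $\rho$. Given $(D,S)$, let $I=\{D>E[D\mid S]\}$. H\"older's inequality gives
\[
\tfrac12E\big|D-E[D\mid S]\big|=E\big[D\,(\Ind_I-P(I\mid S))\big]\le\sigma\,\|\Ind_I-P(I\mid S)\|_q\le\kappa_p\sigma,
\]
where the last step conditions on $S$.

Conversely, fix $t\in(0,1)$. By the equality case of H\"older's inequality on a two-point space, some function $W$ of $B_t$ has $\|W\|_p=\sigma$ and $E[W(B_t-t)]=\sigma\|B_t-t\|_q$. Let $D=SW$ for an independent fair sign $S$. The law of $D$ lies in $\C_p(\sigma)$, and
\[
\tfrac12E\big|D-E[D\mid S]\big|=E[(W-E[W])_+]\ge E[(W-E[W])B_t]=\sigma\|B_t-t\|_q.
\]
Thus $\rho(\C_p(\sigma))=\kappa_p\sigma$.

Taking $t=1/2$ shows that $\kappa_p\ge1/2$. With $v=t(1-t)$ we have $E|B_t-t|^3=v(1-2v)\le1/8$. So $\kappa_p=1/2$ whenever $q\le3$, that is, whenever $p\ge3/2$. For $3<q<\infty$ and $t=(1+z)/2$,
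\[
E|B_t-t|^q=2^{-q}\big(1+\tfrac12q(q-3)z^2+O(z^4)\big),
\]
which exceeds $2^{-q}$ for small $z\ne0$. Together with $\kappa_1=1$, this gives $\kappa_p>1/2$ for all $p<3/2$.

Finally, let $Z$ be uniform on $[-\sigma,\sigma]$. Suppose $d\le a$ and $s=P(Z\ge a)>0$. Then $a\le\sigma(1-2s)$, so the loss defined in \eqref{eq:loss} satisfies
\[
L_Z(a,d)\le\sigma s(1-2s)+s|d|\le\sigma s(1-s)+\frac{d^2}{4\sigma}\le\frac\sigma4+\frac{d^2}{4\sigma}.
\]
The case $s=0$ is trivial and the case $d>a$ is symmetric. For $p\ge2$ we have $E[D^2]\le\sigma^2$, so the expected regret is at most $E[L_Z(A,D)]\le\sigma/2$.

(ii) Apply Lemma~\ref{lem:sturm} with $m=1/2$. Here $g_{1/2}$ equals $2/3$ on $[0,1/2)$ and $1/3$ afterward. So $\psi_{1/2}(t)=\frac16\min\{t,1-t\}$ solves \eqref{eq:bellman} for $\C_\infty(1/2)$, with $\lambda=\Lambda(1/2)=1/3$. Multiply by $2\sigma$.

(iii) The lower bound follows from (ii), Theorem~\ref{thm:det} and the inclusion $\C_\infty(\sigma)\subseteq\C_p(\sigma)$. For the upper bound put $c=\sigma/\sqrt2$. Since $E[K(n-K)]=n(n-1)t(1-t)$, Lemma~\ref{lem:upper} applies with $\varphi(t)=ct(1-t)$.

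Let $y=\alpha+\beta-(\alpha-\beta)^2$, the variance of $\Ind_{(1-\beta,1)}-\Ind_{(0,\alpha)}$ under Lebesgue measure on $(0,1)$. As $Q_F$ has mean zero, the Cauchy--Schwarz inequality gives $H_F\le\sigma\sqrt y\le cy+\sigma^2/(4c)$. Therefore
\[
\Delta\varphi+H_F\le c\big[(1-2t)(\alpha-\beta)-\alpha^2-\beta^2+y\big]+\frac{\sigma^2}{4c}.
\]
The bracket is affine in $t\in[\beta,1-\alpha]$. It equals $2\alpha(1-\alpha)$ at $t=\beta$ and $2\beta(1-\beta)$ at $t=1-\alpha$, so it is at most $1/2$. The regret is thus at most $c/2+\sigma^2/(4c)=\sigma/\sqrt2$.
\end{proof}

\ThmBounded*

\begin{proof}
All the lower bounds below use binary outcomes, which will prove the final claim. Write $y_j=\mu_j(X,U)\in[0,1]$, so that $E[y_0\mid X]=M$.

\emph{Lower bounds in (i) and (iii).} Given $X$, let $Y(0)$ and $Y(1)$ be independent Bernoulli variables with mean $M$, and let $U=Y(0)$. Then $A=0$ and $D=U-M$, and the optimal welfare is $E[M(1-M)]$. The rule $\pi=U$ is a best response to $\wTT$ and has regret $2E[M(1-M)]$. For an arbitrary reward, Lemma~\ref{lem:equiv} with constant $S$ gives a best response that depends only on $X$. Such a rule has zero welfare, and hence regret $E[M(1-M)]$.

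\emph{Upper bound in (i).} By convexity, $|y_0-M|\le(1-y_0)M+y_0(1-M)$. So $E|D|\le2E[M(1-M)]$, and Theorem~\ref{thm:sharp}(i) applies.

\emph{Upper bound in (iii).} Given $Z$, the agent maximizes $E[\pi\,(y_1-2M+Z)]$. It can withhold treatment only where $Z\le2M-y_1$, and it can treat only where $Z\ge2M-y_1$. By \eqref{eq:regret}, the expected regret is at most the mean of
\[
(2M-y_1)_+\,(y_1-y_0)_++\big(2(1-M)-(1-y_1)\big)_+\,(y_0-y_1)_+.
\]
Now use $(y_1-y_0)_+\le y_1(1-y_0)$ and $(y_0-y_1)_+\le(1-y_1)y_0$, together with $z(2b-z)_+\le b^2$ for $b,z\ge0$. The display is at most $M^2(1-y_0)+(1-M)^2y_0$, whose mean given $X$ is $M(1-M)$.

\emph{Lower bound in (ii).} Apply Lemma~\ref{lem:lower} with $Y(1)$ Bernoulli with mean $g_M(S)$, so that $a(X,s)=g_M(s)-M$. A best response exists, because $Y(0)=\Ind\{\zeta\le M\}$ completes this law to a binary instance. Take
\[
F_X=F_M,\qquad\alpha(X)=\min\{1-M,\,1-t(X)\},\qquad\beta(X)=\min\{M,\,t(X)\}.
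\]
The resulting $Y(0)$ is binary, and the equality case of Lemma~\ref{lem:sturm} gives $R_P(w)\ge E[\Lambda(M)]$.

\emph{Upper bound in (ii).} Split $[0,1]$ into $J=\lceil n^{1/3}\rceil$ intervals of equal length, and assign patients to strata by the value of $M$. Discard strata of probability zero. Let stratum $j$ have probability $p_j$, and let $m_j$ be the mean of $M$ within it. Let $N_j$ count its patients and $K_j$ its treated patients. Use the reward
\[
w=\sum_{i=1}^nT_iY_i-\sum_jN_j\,G_{m_j}(K_j/N_j),
\]
where terms with $N_j=0$ are zero.

Write $E_j$ for expectation within stratum $j$, and let $t_j=E_j[\pi]$. Given $N_j$, the count $K_j$ is $\mathrm{Bin}(N_j,t_j)$. Hence
\[
\frac{E[w]}n=\sum_jp_j\big\{E_j[\pi y_1]-\tilde G_j(t_j)\big\},\qquad
\tilde G_j(t_j):=\frac{E[N_j\,G_{m_j}(K_j/N_j)]}{np_j}.
\]
Since $G_{m_j}$ is concave and $1$-Lipschitz,
\[
0\le G_{m_j}-\tilde G_j\le\frac{E[\sqrt{N_j}]}{2np_j}\le\frac1{2\sqrt{np_j}}.
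\]
The expected reward is a sum over strata, so a best response is optimal within each stratum. Apply Lemma~\ref{lem:upper} within stratum $j$, with $y_1-m_j$ and $y_0-m_j$ in place of $A$ and $D$, and with $\varphi(t)=\tilde G_j(t)-m_jt$. The variable $y_0-m_j$ has mean zero there and lies in $[-m_j,1-m_j]$. By Lemma~\ref{lem:sturm}, the regret within the stratum is at most $\Lambda(m_j)+1/\sqrt{np_j}$.

The function $\Lambda$ is Lipschitz with constant at most $\sum_{k\ge1}k2^{-k}=2$. Summing over strata and using $\sum_j\sqrt{p_j}\le\sqrt J$ and $n^{1/3}\le J\le2n^{1/3}$, we get
\[
R_P(w)\le E[\Lambda(M)]+\frac2J+\sqrt{\frac Jn}\le E[\Lambda(M)]+4n^{-1/3}.\qedhere
\]
\end{proof}

\PropLimits*

\begin{proof}
(i) Take the instance \eqref{eq:ttbad} and replace $Y(0)$ by $\mu_0(X)$. The new instance has $D=0$. So for almost every draw of the reward, every best response treats where $U>0$ and does not treat where $U<0$. By Lemma~\ref{lem:equiv}, the original instance has the same best responses, and there they have regret $(1-\epsilon)E_F|D|$. Let $\epsilon\to0$ and take the supremum over $F\in\C$.

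(ii) The upper bound is Theorem~\ref{thm:sharp}(i). For the lower bound, let $U=\pm\sigma$ with equal probabilities, independently of $X$. Set $Y(0)=\mu_0(X)+U$ and $Y(1)=\mu_0(X)+\sigma$. Let $\pi$ be a best response to any reward, and put $t(X)=E[\pi\mid X]\le1/2$. The rule $2t(X)\Ind\{U=\sigma\}$ is feasible, and it is also a best response by Lemma~\ref{lem:equiv}. Its welfare is zero, whereas the feasible rule $\Ind\{U=-\sigma\}$ has welfare $\sigma$.
\end{proof}

\end{document}
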